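\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{problem}{Problem}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\tC}{\widetilde{C}}
\newcommand{\tD}{\widetilde{D}}
\newcommand{\tF}{\widetilde{F}}
\newcommand{\tg}{\widetilde{g}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\xN}{x^{(N)}}
\newcommand{\uN}{u^{(N)}}
\newcommand{\bX}{\mathbf{X}}

\title{\bf Linear-Quadratic Mean Field Games with Controlled Common Noise: the Direct Method Can Converge to a Limit That Is Not a Mean Field Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

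\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad This paper studies the linear-quadratic game of Si and Shi, in which both the control and the average state enter the volatility of the common noise. They showed that the direct method and the fixed-point method agree when the limiting Riccati equation is solvable and nondegenerate. We prove that this hypothesis cannot be replaced by solvability, boundedness and convergence of the $N$-player Riccati systems. We construct an open set of scalar games, with constant coefficients and positive control weight, in which every large game has a unique open-loop Nash equilibrium and the Riccati solutions converge uniformly. The limit leaves the mean field Riccati equation at a singular point, and a cross coefficient that is normally of order $1/N$ becomes of order one. For a nonzero initial mean and small inhomogeneous terms, no square-integrable mean field equilibrium exists, and every decentralized strategy profile has a Nash error, against centralized deviations, bounded below by a positive constant for all large $N$. Without inhomogeneous terms, the exact equilibria nevertheless converge in probability, and the sensitivity of one agent's cost to the state of a single other agent has a nonzero limit. Finally, we give an explicit game in which all this happens on every horizon beyond a critical one.

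\vspace{2mm}
\noindent{\bf Keywords:}\quad Mean field games, direct method, common noise, $\varepsilon$-Nash equilibrium, lower bound, singular Riccati equation.

\section{Introduction}

The theory of {\it mean field games} (MFGs) rests on the principle that one member of a large population has almost no effect on the others. In a game of $N$ agents coupled through their average state, the sensitivity of agent $i$'s cost to the state of agent $j\neq i$ is expected to be of order $1/N$. Discarding these sensitivities leads to decentralized strategies whose Nash error vanishes as $N\to\infty$.

Such strategies are obtained in two ways. The direct method solves the $N$-player game and passes to the limit (Lasry and Lions \cite{LL}). The fixed-point method solves the problem of one agent facing a given mean field and then imposes consistency (Huang et al.\ \cite{HMC}). For {\it linear-quadratic} (LQ) games with additive noise, Huang and Zhou \cite[Theorem 11]{HZ} proved that asymptotic solvability in the direct method implies unique solvability of the fixed-point problem. Huang and Yang \cite{HY} characterized asymptotic solvability for a model with controlled diffusions and obtained decentralized $O(1/N)$-Nash equilibria. Both papers treat feedback equilibria, and both include the smallness of the cross coefficients in the definition of asymptotic solvability. For the open-loop direct method, see \cite{LWZ,CSW}.

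Common noise makes the mean field random (Carmona et al.\ \cite{CDL}). When it is absent or uncontrolled, and under growth conditions that give uniform moment bounds, limits of open-loop equilibria are mean field equilibria, possibly in a weak sense (Fischer \cite{Fi}, Lacker \cite{La16}). With controlled volatility, convergence rates are known under monotonicity conditions (Jackson and Tangpi \cite{JT}, Bayraktar and Horikawa \cite{BH}). Without monotonicity, the equation determining the average control can degenerate. This was noted for an LQ game by Cerenzia and Palmer \cite{CP}, and it is familiar for forward-backward equations (Fromm and Imkeller \cite{FI}). It is also known that an LQ MFG can have no solution for special data \cite[Section 7]{La15}, and that some mean field equilibria are not limits of $N$-player equilibria \cite{NST}.

Recently, Si and Shi \cite{SS} applied both methods to an LQ model in which the state, the control and the average state appear in every diffusion term. They found that the cross coefficients are $O(1/N)$ and that the two methods give the same decentralized $O(1/\sqrt N)$-Nash equilibrium. Besides hypotheses on the $N$-player games, they assume that the limiting Riccati equation is solvable and nondegenerate \cite[Assumptions 3.3 and 3.4]{SS}. In view of \cite{HZ,HY}, one may hope to drop this assumption whenever the $N$-player Riccati solutions exist and converge. We show that this is impossible. We know of no earlier LQ game in which the direct method converges while the agents fail to become negligible. Our contributions, all for scalar games with constant coefficients and positive control weight, are the following.
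\begin{itemize}
\item We find an open set of coefficients and horizons on which all the finite-$N$ hypotheses of \cite{SS} hold for large $N$ and the Riccati solutions converge uniformly. The limit is reflected at a singular point of the mean field Riccati equation, after which its cross coefficient is nonzero (Theorem \ref{thm:ric}).
\item For zero inhomogeneous terms and a nonzero initial mean, we identify the limit in probability of the unique Nash equilibria. The population mean is absorbed at zero at a deterministic time. Until then, the cross adjoint processes have a nonzero limit (Theorem \ref{thm:conv}).
\item For a nonzero initial mean and small inhomogeneous terms, we prove a lower bound of order one on the Nash error of all decentralized profiles, with centralized deviations as in \cite{SS}. The profiles may be nonlinear, asymmetric and dependent on $N$. Any centralized profile with a small error has a second moment that is exponentially large in a power of $N$, and the fixed-point problem has no square-integrable solution (Theorems \ref{thm:lower} and \ref{thm:fp}).
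\end{itemize}
To study the singular point we use the standard change of time for constrained differential equations and their folded singularities \cite{Ta,SW}. The observation specific to this game is that the cross coefficient supplies an unstable direction which the mean field equation does not contain.

Section 2 states the model. Section 3 treats the $N$-player game, its limit, the lower bound and the fixed-point method. Section 4 gives two explicit games, the first of which shows that our open set is nonempty. Section 5 concludes.

\section{Problem formulation}

Fix $T>0$. Let $W_0,W_1,\dots$ be independent scalar Brownian motions. Let $\xi_1,\xi_2,\dots$ be independent, identically distributed and square integrable, with mean $\bar\xi$, and independent of the Brownian motions. The augmented filtrations $\mathcal F^0$, $\mathcal F^i$ and $\mathcal F$ are generated by $W_0$, by $(\xi_i,W_i,W_0)$, and by $W_0$ and $(\xi_j,W_j)_{1\le j\le N}$, respectively. We write $\|\phi\|^2=\EE\int_0^T|\phi|^2dt$ and
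$$h=1/N,\qquad \phi^{(N)}=h\sum_{j=1}^N\phi_j .$$
The letter $L$ denotes a positive constant that is independent of $N$ and may change from line to line.

There are $N\ge2$ agents. Agent $i$ has the scalar state
\begin{equation}\label{state}
\begin{aligned}
dx_i={}&(Ax_i+Bu_i+E\xN+f)\,dt+(Cx_i+Du_i+F\xN+g)\,dW_i\\
&+(\tC x_i+\tD u_i+\tF\xN+\tg)\,dW_0,\qquad x_i(0)=\xi_i,
\end{aligned}
\end{equation}
and the cost
\begin{equation}\label{cost}
\mathcal J_i(u)=\frac12\EE\Big[\int_0^T\!\big(Q(x_i-\Gamma_1\xN-\eta_1)^2+R(u_i-\eta_2)^2\big)dt+G\big(x_i(T)-\Gamma_0\xN(T)-\eta_0\big)^2\Big].
\end{equation}
We put $y_i=x_i-\xN$ and $\sigma_i=Cx_i+Du_i+F\xN+g$. The following assumption is in force throughout.

\begin{assumption}
The vector $\pi=(A,B,C,D,E,F,\tC,\tD,\tF,Q,R,G,\Gamma_0,\Gamma_1)$ is constant and belongs to $\mathcal P=\{R>0,\ Q\ge0,\ G\ge0\}\subset\mathbb R^{14}$. The processes $f,g,\tg,\eta_1,\eta_2$ are $\mathcal F^0$-adapted, $\eta_0$ is $\mathcal F^0_T$-measurable, and
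$$\dd^2:=\|f\|^2+\|g\|^2+\|\tg\|^2+\|\eta_1\|^2+\|\eta_2\|^2+\EE\eta_0^2<\infty .$$
\end{assumption}

Let $\mathcal U^c=L^2_{\mathcal F}(0,T;\mathbb R)$ and $\mathcal U^d_i=L^2_{\mathcal F^i}(0,T;\mathbb R)$. A profile $u\in(\mathcal U^c)^N$ is {\it decentralized} if $u_i\in\mathcal U_i^d$ for all $i$. The {\it Nash error} of a profile is
$$\varepsilon_N(u)=\max_{i}\Big[\mathcal J_i(u)-\inf_{v\in\mathcal U^c}\mathcal J_i(v,u_{-i})\Big].$$
The two problems posed in \cite{SS} read as follows.

\begin{problem}\label{p1}
Find a profile with $\varepsilon_N(u)=0$.
\end{problem}

\begin{problem}\label{p2}
Find decentralized profiles with $\varepsilon_N(u)=O(1/\sqrt N)$.
\end{problem}

\section{Main Result}

\subsection{The $N$-player game and an estimate for arbitrary profiles}

Given a profile, the adjoint processes $p^i_1,\dots,p^i_N$ of agent $i$ solve the linear {\it backward stochastic differential equation} (BSDE)
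\begin{equation}\label{adj}
\left\{\begin{aligned}
dp^i_j={}&-\big[Ap^i_j+Cq^i_{jj}+\tC q^i_{j0}+Ep^{i(N)}+Fq^{i(N)}+\tF q_0^{i(N)}\\
&\qquad+(\delta_{ij}-h\Gamma_1)Q(x_i-\Gamma_1\xN-\eta_1)\big]dt+\sum_{l=0}^Nq^i_{jl}\,dW_l,\\
p^i_j(T)={}&(\delta_{ij}-h\Gamma_0)G\big(x_i(T)-\Gamma_0\xN(T)-\eta_0\big).
\end{aligned}\right.
\end{equation}
Here $p^{i(N)}$, $q^{i(N)}$ and $q_0^{i(N)}$ are the averages over $j$ of $p^i_j$, $q^i_{jj}$ and $q^i_{j0}$. By It\^o's formula, as in \cite[Theorem 3.1]{SS}, the gradient of $\mathcal J_i$ with respect to $u_i\in\mathcal U^c$ is
$$\nabla_i=Bp^i_i+Dq^i_{ii}+\tD q^i_{i0}+R(u_i-\eta_2).$$
If $u_i$ changes by $v$, the changes $\delta x_j$ of the states satisfy
\begin{equation}\label{var}
\sup_t\sum_j\EE|\delta x_j(t)|^2\le L\|v\|^2,
\end{equation}
by Gronwall's inequality and $N|\delta\xN|^2\le\sum_j|\delta x_j|^2$. So the second variation of $\mathcal J_i$ lies between $R\|v\|^2$ and $L\|v\|^2$, and
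\begin{equation}\label{gap}
L^{-1}\max_i\|\nabla_i\|^2\le\varepsilon_N(u)\le L\max_i\|\nabla_i\|^2 .
\end{equation}

We use the decoupling form of \cite{SS}, written as
\begin{equation}\label{ansatz}
\hat p^i_i=Py_i+Y\xN,\qquad \hat p^i_j=\Pi y_i+Sy_j+Z\xN\quad(j\ne i).
\end{equation}
In the notation of that paper, $Y=P_N+K_N$ and $Z=\Pi_N+S_N+M_N$. We call $Z$ the {\it cross coefficient}. The vector $X=(P,Y,\Pi,S,Z)$ is a function of the remaining time $s=T-t$, and a prime means $d/ds$. Define
\begin{gather*}
b=B+\tC\tD,\qquad \hat b=b+\tF\tD,\qquad U=P+h(Y-P),\qquad V=S+h(Z-\Pi-S),\\
\bar\Pi=hP+(1-h)\Pi-hS,\qquad \bar Z=hY+(1-h)Z,\qquad \bar V=hU+(1-h)V,\\
\cR=R+D^2U+\tD^2P,\qquad r=R+D^2U+\tD^2Y,\qquad c=\hat bY+(C+F)DU,\\
k=(bP+CDU)/\cR,\qquad \theta=c/r.
\end{gather*}
The closed-loop coefficients for the feedback $u_i=-ky_i-\theta\xN$ are
\begin{gather*}
\alpha=A-Bk,\qquad\beta=C-Dk,\qquad\gamma=\tC-\tD k,\\
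\bar\alpha=A+E-B\theta,\qquad\bar\beta=C+F-D\theta,\qquad\bar\gamma=\tC+\tF-\tD\theta .
\end{gather*}
With $\ell=(E+\tF\gamma)\bar\Pi+hF(U-V)\beta$ and $\bar\ell=(E+\tF\bar\gamma)\bar Z+F\bar V\bar\beta$, the Riccati system is
\begin{equation}\label{ric}
\left\{\begin{aligned}
P'&=(A+\alpha+\tC\gamma)P+CU\beta+\ell+(1-h\Gamma_1)Q,\\
Y'&=(A+\bar\alpha+\tC\bar\gamma)Y+CU\bar\beta+\bar\ell+(1-h\Gamma_1)(1-\Gamma_1)Q,\\
\Pi'&=(A+\alpha+\tC\gamma)\Pi+\ell-h\Gamma_1Q,\\
S'&=(A+\alpha+\tC\gamma)S+CV\beta,\\
Z'&=(A+\bar\alpha+\tC\bar\gamma)Z+CV\bar\beta+\bar\ell-h\Gamma_1(1-\Gamma_1)Q,
\end{aligned}\right.
\end{equation}
with
$$P(0)=(1-h\Gamma_0)G,\quad \Pi(0)=-h\Gamma_0G,\quad S(0)=0,\quad (Y,Z)(0)=(1-\Gamma_0)(P,\Pi)(0).$$
The gain $\theta$ occurs only in the equations for $Y$ and $Z$. Collecting its coefficients gives
\begin{equation}\label{sing}
X'=\Phi(X,h)-\frac cr\,(0,\ e+m,\ 0,\ 0,\ m),
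\end{equation}
where $\Phi$ is smooth on $\{\cR>0\}$ and
$$e=b(Y-Z)+CD(U-V),\qquad m=bZ+CDV+FD\bar V+\tF\tD\bar Z .$$

The point of the next lemma is that its constant does not involve a lower bound for $r$.

\begin{lemma}\label{lem}
Suppose that \eqref{ric} has a solution on $[0,T]$ with $\cR>0$ and $r>0$.

(i) Problem \ref{p1} has a unique solution. If $\dd=0$, it is given by $u_i=-ky_i-\theta\xN$, and $p^i_j=\hat p^i_j$.

(ii) For any profile put $\Delta_i=u_i-\uN+ky_i$ and $\bar\Delta=\uN+\theta\xN$. Then
\begin{equation}\label{apriori}
h\sum_i\|\Delta_i\|^2+\|r\bar\Delta\|^2\le L\big(\varepsilon_N(u)+\dd^2\big),
\end{equation}
where $L$ depends only on $\pi$, $T$ and an upper bound for $|X|+\cR^{-1}+(|e|+|m|)/r$.
\end{lemma}

\begin{proof}
For any profile we have $u_i=-ky_i-\theta\xN+\Delta_i+\bar\Delta$ and $\sum_i\Delta_i=\sum_iy_i=0$. Let $\hat q^i_{jl}$ be the coefficient of $dW_l$ in $d\hat p^i_j$. From \eqref{ansatz},
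$$\hat q^i_{ii}=U\sigma_i,\quad \hat q^i_{jj}=V\sigma_j\ (j\neq i),\quad \hat p^{i(N)}=\bar\Pi y_i+\bar Z\xN,\quad \hat q^{i(N)}=h(U-V)\sigma_i+V\sigma^{(N)}.$$
The terms $\hat q^i_{j0}$ and $\hat q_0^{i(N)}$ are obtained from $\hat p^i_j$ and $\hat p^{i(N)}$ by replacing $y_l$ with $\gamma y_l+\tD\Delta_l$ and $\xN$ with $\bar\gamma\xN+\tD\bar\Delta+\tg$.

Put $\varphi=p-\hat p$ and $\chi=q-\hat q$, and substitute in \eqref{adj}. The terms in $y_i$, $y_j$ and $\xN$ cancel by \eqref{ric}. There remains
\begin{equation}\label{rem}
d\varphi^i_j=-\big[A\varphi^i_j+C\chi^i_{jj}+\tC\chi^i_{j0}+E\varphi^{i(N)}+F\chi^{i(N)}+\tF\chi_0^{i(N)}+\Theta^i_j\big]dt+\sum_l\chi^i_{jl}\,dW_l,
\end{equation}
with $\varphi^i_j(T)=-(\delta_{ij}-h\Gamma_0)G\eta_0$. The source $\Theta^i_j$ equals $(m+\delta_{ij}e)\bar\Delta$ plus a linear combination of $\Delta_i,\Delta_j,f,g,\tg,\eta_1$ whose coefficients are bounded in terms of $\pi$ and $|X|$. The coefficient of $\bar\Delta$ is read from \eqref{sing}, since $\bar\Delta$ enters wherever $-\theta\xN$ does. The definitions of $k$ and $\theta$ give, in the same way,
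$$\nabla_i=\cR\Delta_i+r\bar\Delta+\Psi_i,\qquad \Psi_i=B\varphi^i_i+D\chi^i_{ii}+\tD\chi^i_{i0}+DUg+\tD Y\tg-R\eta_2 .$$
Equivalently,
\begin{equation}\label{res}
r\bar\Delta=h\sum_i(\nabla_i-\Psi_i),\qquad \cR\Delta_i=\nabla_i-\Psi_i-r\bar\Delta .
\end{equation}

Inserting \eqref{res} in \eqref{rem} gives a closed linear BSDE for $(\varphi,\chi)$, with the $\nabla_i$ as data. Its driver is Lipschitz for the Hilbert norm
$$|\varphi|_h^2=h\sum_i|\varphi^i_i|^2+h^2\sum_i\sum_{j\ne i}|\varphi^i_j|^2,\qquad |\chi|_h^2=\sum_l|\chi_{\cdot\, l}|_h^2 .$$
The Lipschitz constant depends only on the quantities named in (ii), because $r$ appears only through $e/r$ and $m/r$. The usual BSDE estimate yields
$$h\sum_i\|\Psi_i\|^2\le L\Big(h\sum_i\|\nabla_i\|^2+\dd^2\Big).$$
Together with \eqref{res} and \eqref{gap}, this proves (ii).

By \eqref{gap}, a profile is a Nash equilibrium if and only if all $\nabla_i$ vanish. In that case the closed BSDE determines $(\varphi,\chi)$, then \eqref{res} determines $\Delta_i$ and $\bar\Delta$, and the state equation determines the profile. Conversely, for the profile constructed in this order, $\hat p+\varphi$ solves \eqref{adj} and all $\nabla_i$ vanish. If $\dd=0$, then $\varphi$, $\Delta_i$ and $\bar\Delta$ are zero. This proves (i).
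\end{proof}

\subsection{The limit of the direct method}

For $h=0$ the set $\{\Pi=S=0\}$ is invariant under \eqref{ric}. On it the system becomes
\begin{equation}\label{lim}
\left\{\begin{aligned}
P'&=\Phi_P,\\
Y'&=\Phi_Y-(bY+CDP)\theta+(E+\tF\bar\gamma)Z,\\
Z'&=\big(2A+2E+(\tC+\tF)^2-\hat b\theta\big)Z,
\end{aligned}\right.
\end{equation}
where
\begin{align*}
\Phi_P&=(2A+C^2+\tC^2)P+Q-\frac{(b+CD)^2P^2}{R+(D^2+\tD^2)P},\\
\Phi_Y&=\big(2A+E+\tC(\tC+\tF)\big)Y+C(C+F)P+(1-\Gamma_1)Q .
\end{align*}
The initial value is $(G,(1-\Gamma_0)G,0)$. The function $P$ exists for all $s\geq0$ and is nonnegative, so $\cR\ge R$.

As long as $r>0$ we have $Z=0$. The first two equations are then those for $P$ and $P+K$ that both methods produce in \cite{SS}. We call this the {\it mean field solution}. Along it, $\partial_hS|_{h=0}=0$, and $Z_1=\partial_hZ|_{h=0}$ solves
\begin{equation}\label{Z1}
\left\{\begin{aligned}
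&Z_1'=\big(2A+2E+(\tC+\tF)^2-\hat b\theta\big)Z_1+(E+\tF\bar\gamma)Y+FP\bar\beta-\Gamma_1(1-\Gamma_1)Q,\\
&Z_1(0)=-\Gamma_0(1-\Gamma_0)G.
\end{aligned}\right.
\end{equation}
This function corresponds to $\Pi+M$ in \cite{SS}, where it does not affect the limiting strategies.

\begin{assumption}\label{node}
There is $s_*\in(0,\infty)$ with the following properties.

(i) The mean field solution exists with $r>0$ on $[0,s_*)$. As $s\uparrow s_*$, it tends to a point $X_*$ at which $r=e=0$.

(ii) At $X_*$ we have $\lambda_3:=-c\hat b>0$, and the matrix
$$H_0=\begin{pmatrix}D^2\Phi_P+\tD^2\Phi_Y&-c\tD^2\\ CD\Phi_P+b\Phi_Y&-cb\end{pmatrix}$$
has eigenvalues $\lambda_1<\lambda_2<0$. Moreover, $e/r\to\kappa$ as $s\uparrow s_*$, where $(1,\kappa)^\top$ is an eigenvector for $\lambda_2$.

(iii) $\hat b\tD\tF Z_1(s)\to+\infty$ as $s\uparrow s_*$.
\end{assumption}

Condition (i) asks two functions to vanish at the same time, but we shall see that the assumption is open. It is verified for an explicit game in Section 4. It implies $\tD\tF\ne0$. Since $\det H_0=c\,\Phi_PD(C\tD^2-bD)$, it also implies $D(C\tD^2-bD)\neq0$. In particular $D\ne0$, and for $h=\Pi=S=0$ the affine map $(P,Y,Z)\mapsto(r,e,m)$ is invertible.

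Introduce a new time $\tau$ by $ds=r\,d\tau$. Then \eqref{sing} becomes the smooth system
\begin{equation}\label{desing}
\frac{ds}{d\tau}=r,\qquad \frac{dX}{d\tau}=r\Phi-c\,(0,\ e+m,\ 0,\ 0,\ m).
\end{equation}
The vector $w=(r,e,m)^\top$ is affine in $X$. Hence $dw/d\tau=H(X,h)w$, where $H$ has the columns $(\partial_Xw)\Phi$, $-c\,\partial_Yw$ and $-c(\partial_Y+\partial_Z)w$. For $h=0$ we have $m=\hat bZ+(C+F)DS$, and
$$H(X_*,0)=\begin{pmatrix}H_0&\begin{matrix}-c\tD^2\\0\end{matrix}\\ \begin{matrix}0&0\end{matrix}&\lambda_3\end{pmatrix}.$$
Let $\varsigma=\operatorname{sign}(\tD\tF)$. Choose eigenvectors $\mathbf v_1=(r_1,e_1,0)^\top$, $\mathbf v_2=(1,\kappa,0)^\top$ and $\mathbf v_3=(r_3,e_3,\varsigma)^\top$ for $\lambda_1,\lambda_2,\lambda_3$. Cramer's rule and $\lambda_3+cb=-c\tD\tF$ give
\begin{equation}\label{r3}
r_3=\frac{c^2\tD^2|\tD\tF|}{(\lambda_3-\lambda_1)(\lambda_3-\lambda_2)}>0 .
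\end{equation}

We use the unstable manifold theorem in the following form (see \cite[Chapter 4]{Ch}). A hyperbolic zero of a smooth vector field with exactly one unstable eigenvalue is the limit, as $\tau\to-\infty$, of exactly two nonconstant orbits. They converge exponentially, leave along the two directions of the unstable eigenvector, and depend continuously on parameters.

Apply this to the $(P,Y,Z)$ part of \eqref{desing} with $h=\Pi=S=0$. By \eqref{r3}, the orbit leaving $X_*$ along $\mathbf v_3$ starts in $\{r>0\}$. Parametrize it by $s=s_*+\int_{-\infty}^\tau r\,d\tau$. It becomes a solution of \eqref{lim} with $r>0$ on a maximal interval $(s_*,s^\sharp)$. On this interval $Z\neq0$, since $m=\hat bZ$ is nonzero near $s_*$ and $Z$ solves a linear equation. Joining this solution to the mean field solution gives a continuous function $X$ on $[0,s^\sharp)$, which we call the {\it reflected solution}. Set
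$$\mathcal O=\{(\pi,T):\ \pi\in\mathcal P\text{ satisfies Assumption \ref{node}, and }s_*<T<s^\sharp\}.$$

\begin{theorem}\label{thm:ric}
The set $\mathcal O$ is open in $\mathcal P\times(0,\infty)$. Let $(\pi,T)\in\mathcal O$. For all large $N$, system \eqref{ric} has a solution $X_N$ on $[0,T]$ with $\cR_N\ge R/2$ and $r_N>0$, and Problem \ref{p1} has a unique solution. The functions $X_N$ converge uniformly on $[0,T]$ to the reflected solution. In particular, $\lim_NZ_N(s)\neq0$ for $s\in(s_*,T]$. Moreover, there are $L,\rho>0$ such that
\begin{equation}\label{est}
|X_N|+|X_N'|+\frac{|e_N|+|m_N|}{r_N}\le L,\quad r_N(s)\le L\big(|s-s_*|+N^{-\rho}\big),\quad \int_0^T\frac{ds}{r_N}\le L\log N .
\end{equation}
\end{theorem}

\begin{proof}
We treat $h\ge0$ as a small real parameter. Write $X_h$ for the solution, $\bX=(s,X)$ and $\bX_*=(s_*,X_*)$.

{\it Step 1: inequalities near the singular point.} Fix a compact neighborhood $\mathcal K$ of the arc $X([0,s_*])$ on which $\cR\ge R/2$ for small $h$. On $\mathcal K$, the right-hand sides of the equations for $\Pi$ and $S$ are bounded by $L(|\Pi|+|S|+h)$. So there is $L_1$ such that
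\begin{equation}\label{PiS}
|\Pi|+|S|\le L_1h
\end{equation}
as long as $s\le s_*+1$ and the solution of \eqref{ric} has stayed in $\mathcal K$.

Write $w=\omega_1\mathbf v_1+\omega_2\mathbf v_2+\mu\mathbf v_3$, so that $\mu=\varsigma m$, and put $\omega=(\omega_1,\omega_2)$. Along \eqref{desing},
\begin{equation}\label{diag}
\frac d{d\tau}(\omega_1,\omega_2,\mu)=(\lambda_1\omega_1,\lambda_2\omega_2,\lambda_3\mu)+O\big((|X-X_*|+h)|w|\big).
\end{equation}
Fix $a>0$ with $a|r_1|\le1/2$ and $a\le r_3/2$. Put $n=\omega_2+a\mu$ and $\mathcal C=\{\mu\ge0,\ |\omega_1|\le an\}$. On this cone,
\begin{equation}\label{rpos}
r=r_1\omega_1+n+(r_3-a)\mu\ge\tfrac12(n+r_3\mu)\ge L^{-1}|w| .
\end{equation}
Let $\mathcal B$ be the closed ball of radius $\delta_0\leq1$ about $\bX_*$. If $\delta_0$ and $h$ are small, then $X\in\mathcal K$ on $\mathcal B$, and the following hold there.
\begin{itemize}
\item[(a)] If $w\in\mathcal C\setminus\{0\}$ and $\pm\omega_1=an$, then $\frac d{d\tau}(an\mp\omega_1)>0$.
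\item[(b)] $\frac d{d\tau}|\omega|\le\frac12\lambda_2|\omega|+L|\mu|$.
\item[(c)] If $\mu\ge0$, then $\frac{d\mu}{d\tau}\ge\frac34\lambda_3\mu-(h+|\Pi|+|S|)$.
\end{itemize}
For (a), the linear part of \eqref{diag} contributes $a(\lambda_2-\lambda_1)n+a^2(\lambda_3-\lambda_2)\mu\ge L^{-1}|w|$, which dominates the remainder. Inequality (b) is immediate from \eqref{diag}. For (c), note that $H_{31}$ and $H_{32}$ vanish whenever $h=\Pi=S=Z=0$, and that $|Z|\le L(|\mu|+|S|+h)$. Hence
$$|H_{31}r+H_{32}e|\le L(\delta_0+h)(|\mu|+h+|\Pi|+|S|),$$
while $H_{33}$ is close to $\lambda_3$. Put $\Lambda=4(1+L_1)/\lambda_3$. Whenever \eqref{PiS} holds, (c) gives
\begin{equation}\label{growth}
\mu\ge\Lambda h\quad\Longrightarrow\quad \frac{d\mu}{d\tau}\ge\frac{\lambda_3}2\mu .
\end{equation}

{\it Step 2: passage near the singular point.} On compact subintervals of $[0,s_*)$ the solution is smooth in $h$, and
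$$\mu_1:=\partial_h\mu|_{h=0}=\varsigma(\hat bZ_1+FDP+\tF\tD Y).$$
By Assumption \ref{node}, $w/r\to\mathbf v_2$ and $\mu_1\to+\infty$ as $s\uparrow s_*$. So at every $s_0<s_*$ close enough to $s_*$, the mean field solution satisfies
\begin{equation}\label{entry}
|\omega_1|<a\omega_2,\qquad \mu_1>\Lambda .
\end{equation}
Fix such an $s_0$. For small $h>0$, we then have $|\omega_1|<an$ and $\mu>\Lambda h$ at $X_h(s_0)$. Start \eqref{desing} there at $\tau=0$.

These two inequalities persist while the orbit is in $\mathcal B$. Indeed, up to the first time one of them fails, \eqref{rpos} gives $r>0$. Thus the orbit is a reparametrized solution of \eqref{ric}, and \eqref{PiS} holds. Then \eqref{growth} makes $\mu$ increase, and (a) excludes $|\omega_1|=an$.

By \eqref{growth}, $\int_0^\tau\mu\le2\mu(\tau)/\lambda_3$. By (b), $\int_0^\tau|\omega|\le L(|\omega(0)|+\mu(\tau))$. Since $|d\bX/d\tau|\le L|w|$, we obtain
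\begin{equation}\label{length}
|\bX_h(\tau)-\bX_*|\le L_2\big(|\bX_h(0)-\bX_*|+h+\mu(\tau)\big).
\end{equation}
Also, \eqref{rpos} gives $|d\bX_h/ds|\le L_3$, with $L_3\ge1$. Neither $L_2$ nor $L_3$ depends on $s_0$ or $h$.

We have $\mu(\tau)\ge\Lambda h\exp(\lambda_3\tau/2)$, and $\mu$ is bounded on $\mathcal B$. So the orbit leaves $\mathcal B$ at a time $\tau\le L\log(1/h)$. Take $s_0$ so close to $s_*$ that the starting point is within $\delta_0/(4L_3)$ of $\bX_*$. The orbit travels at least $\delta_0/2$ before leaving, so it leaves at some $s\ge s_1:=s_*+\delta_0/(4L_3)$. Therefore $X_h$ exists on $[0,s_1]$ with $r>0$. The first and third bounds in \eqref{est} hold there, since $\int ds/r=\int d\tau$.

{\it Step 3: identification of the limit.} The functions $X_h$ are uniformly Lipschitz on $[0,s_1]$. Let $\widetilde X$ be a uniform limit along a sequence $h\to0$. It equals the mean field solution on $[0,s_*]$, and its components $\Pi,S$ vanish. In \eqref{length}, let first $h\to0$ and then $s_0\uparrow s_*$. This gives $s-s_*\le L_2\widetilde\mu(s)$ on $[s_*,s_1]$. By \eqref{rpos} and the Lipschitz bound,
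$$L^{-1}(s-s_*)\le\widetilde r(s)\le L(s-s_*),\qquad s_*\le s\le s_1 .$$
The lower bound shows that $\widetilde X$ solves \eqref{lim} on $(s_*,s_1]$. The upper bound shows that $s\downarrow s_*$ corresponds to $\tau\to-\infty$. So $\widetilde X$ follows the unstable orbit with $\mu>0$, and it is the reflected solution.

Hence $X_h\to X$ on $[0,s_1]$. If $T>s_1$, then $r$ is bounded away from zero along $X$ on $[s_1,T]$. Continuous dependence extends existence, convergence and the two bounds to $[0,T]$. Lemma \ref{lem} gives the unique equilibrium.

{\it Step 4: the second bound in \eqref{est}.} For $h=0$, the orbit starting at $s_0$ has $\mu=0$. By (b), it satisfies $|\bX_0(\tau)-\bX_*|\le L\exp(\lambda_2\tau/2)$, and we may assume that it stays within $\delta_0/2$ of $\bX_*$. Gronwall's inequality gives $|\bX_h(\tau)-\bX_0(\tau)|\le Lh\exp(L_4\tau)$ while $\bX_h$ is in $\mathcal B$. Take
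$$\tau=\frac{2\log(1/h)}{2L_4+|\lambda_2|},\qquad \rho=\frac{|\lambda_2|}{2L_4+|\lambda_2|}.$$
For small $h$ the orbit $\bX_h$ stays in $\mathcal B$ up to this time, and $|\bX_h(\tau)-\bX_*|\le Lh^\rho$. So there is $s_h$ with $|s_h-s_*|+r_h(s_h)\le Lh^\rho$. The Lipschitz bound completes \eqref{est}.

{\it Step 5: openness.} Let $\pi$ vary near a vector satisfying Assumption \ref{node}. The point $X_*$ solves the nonsingular affine system $r=e=m=0$ with $h=\Pi=S=0$. So it varies continuously, as do the $\lambda_i$ and suitable eigenvectors. The set $\mathcal K$ and the constants in Step 1 and in \eqref{length} can be kept fixed.

Fix $s_0$ close to the original $s_*$. For nearby $\pi$, the mean field solution exists in $\mathcal K$ on $[0,s_0]$, ends close to $X_*$, and satisfies \eqref{entry}. Apply (a), (b) and \eqref{length} with $h=\mu=0$. The orbit stays near $X_*$ with $w\in\mathcal C\setminus\{0\}$, and converges to $X_*$ at a uniform exponential rate. It arrives at $s_*=s_0+\int_0^\infty r\,d\tau$, which is continuous in $\pi$. This gives (i). The ratio $\omega_1/\omega_2$ is bounded, and by \eqref{diag} its derivative is $(\lambda_1-\lambda_2)\omega_1/\omega_2+o(1)$. So it tends to zero, which gives (ii).

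Step 2 now applies and yields $\mu_h(s)\ge\Lambda h\exp\big(\frac{\lambda_3}2\int_{s_0}^sr_h^{-1}\big)$ for $s_0\le s<s_*$. Divide by $h$ and let $h\to0$. Since $\int_{s_0}^{s_*}r^{-1}=\infty$, we get (iii). Finally, the unstable orbit depends continuously on $\pi$, so $s^\sharp$ is lower semicontinuous. Hence $\mathcal O$ is open.
\end{proof}

Next we pass to the limit in the equilibria. Coefficients without the subscript $N$ refer to the reflected solution. Put $t_*=T-s_*\in(0,T)$, and define
\begin{equation}\label{z}
dz=\bar\alpha z\,dt+\bar\gamma z\,dW_0\ \text{ on }[0,t_*),\qquad z(0)=\bar\xi,\qquad z=0\ \text{ on }[t_*,T],
\end{equation}
\begin{equation}\label{yhat}
d\hat y_i=\alpha\hat y_i\,dt+(\beta\hat y_i+\bar\beta z)\,dW_i+\gamma\hat y_i\,dW_0,\qquad \hat y_i(0)=\xi_i-\bar\xi .
\end{equation}
Set $\hat x_i=\hat y_i+z$ and $\hat u_i=-k\hat y_i-\theta z$. These processes are $\mathcal F^i$-adapted.

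\begin{theorem}\label{thm:conv}
Let $(\pi,T)\in\mathcal O$, $\dd=0$ and $\bar\xi\ne0$. Almost surely, $z$ is continuous on $[0,T]$ and $\int_0^T\theta^2z^2dt<\infty$. For fixed $i\ne j$, the unique Nash equilibria satisfy
$$\sup_{t\le T}|x_i-\hat x_i|+\int_0^T|u_i-\hat u_i|^2dt+\sup_{t\le T}|p^i_j-Zz|\longrightarrow0\quad\text{in probability}.$$
The limit $Z(T-t)z(t)$ of the cross adjoint process is nonzero for all $t<t_*$, and $\EE p^i_j(0)\to Z(T)\bar\xi\neq0$.
\end{theorem}

\begin{proof}
{\it Step 1: a change of measure.} We have $\bar\alpha=A_0+(B/\tD)\bar\gamma$ with $A_0=A+E-B(\tC+\tF)/\tD$, and the same identity holds for each $N$. Let $\QQ$ be the equivalent measure under which $\widetilde W=W_0+(B/\tD)t$ is a Brownian motion. It does not depend on $N$, so it suffices to prove convergence in $\QQ$-probability.

On $[0,t_*)$, the process $\exp(-A_0t)z/\bar\xi$ is the stochastic exponential of $\int\bar\gamma\,d\widetilde W$. Since $r\le L|t-t_*|$ and $c(X_*)\ne0$, we have $\int_0^{t_*}\bar\gamma^2dt=\infty$. Thus $z$ is nonzero before $t_*$ and tends to zero almost surely as $t\uparrow t_*$. A convergent continuous local martingale has finite quadratic variation. So $\int_0^T(1+\theta^2)z^2dt<\infty$, and \eqref{yhat} is well posed.

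Put $\mathcal V=h\sum_jy_j^2$, so that $h\sum_j\sigma_j^2=\beta_N^2\mathcal V+\bar\beta_N^2|\xN|^2$. The process $M=\exp(-A_0t)\xN$ is a $\QQ$-martingale, and
\begin{equation}\label{qv}
\bar\gamma_N^2M^2\le\frac{d\langle M\rangle}{dt}\le L\Big(\frac{M^2}{r_N^2}+h\mathcal V\Big).
\end{equation}
By It\^o's formula, the drift of $\mathcal V$ is at most
\begin{equation}\label{Vdrift}
L\big(\mathcal V+(1+\theta_N^2)|\xN|^2\big).
\end{equation}
Fix $t_0<t_*$. On $[0,t_0]$ all coefficients are bounded and converge uniformly. Standard estimates give $\sup_N\EE^\QQ\mathcal V(t_0)<\infty$ and $\EE^\QQ\sup_{t\le t_0}|\xN-z|^2\to0$.

{\it Step 2: the average stays small after $t_0$.} Let
$$\mathcal N_t=\sup_{[t_0,t]}|\xN|^2+\int_{t_0}^t\theta_N^2|\xN|^2 .$$
We claim that, for each $\delta>0$,
\begin{equation}\label{small}
\lim_{t_0\uparrow t_*}\limsup_{N\to\infty}\QQ(\mathcal N_T\ge\delta)=0 .
\end{equation}
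Fix $\Lambda>1$. Let $\vartheta$ be the first time in $[t_0,T]$ at which $\mathcal N\ge\delta$ or $\mathcal V\ge\Lambda$, with $\vartheta=T$ if there is none. Apply It\^o's formula to $M_h=(M^2+hr_N^2)^{1/2}$. By \eqref{qv}, its drift on $[t_0,\vartheta)$ is at most
$$\sqrt h\,|r_N'|+\frac{Lhr_N^2}{M_h^3}\Big(\frac{M^2}{r_N^2}+h\Lambda\Big)\le\frac{L\Lambda\sqrt h}{r_N}.$$
By \eqref{est}, the integral of this bound is at most $L\Lambda\sqrt h\log N$, which tends to zero. For $\delta'\in(0,1)$, the maximal inequality for nonnegative supermartingales, applied conditionally on $\mathcal F_{t_0}$, gives
$$\limsup_N\QQ\Big(\sup_{[t_0,\vartheta]}|M|\ge\delta'\Big)\le\EE^\QQ\big[1\wedge(L|z(t_0)|/\delta')\big].$$
Stopping $M$ when $|M|$ reaches $\delta'$ and using Markov's inequality, we get
$$\QQ\Big(\sup_{[t_0,\vartheta]}|M|<\delta',\ \langle M\rangle_\vartheta-\langle M\rangle_{t_0}\ge\delta'\Big)\le\delta' .$$
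By \eqref{Vdrift} and the definition of $\vartheta$,
$$\QQ(\mathcal V(\vartheta)\ge\Lambda)\le L\big(\EE^\QQ\mathcal V(t_0)+\delta\big)/\Lambda .$$
Outside these three events, \eqref{qv} and $\theta_N^2\le L(1+\bar\gamma_N^2)$ give $\mathcal N_\vartheta\le L\delta'$. If $L\delta'<\delta$, this forces $\vartheta=T$ and $\mathcal N_T<\delta$. Let $\Lambda\to\infty$, then $t_0\uparrow t_*$, and then $\delta'\to0$. This proves \eqref{small}.

{\it Step 3: conclusion.} Steps 1 and 2 imply that
$$\sup_{t\le T}|\xN-z|^2+\int_0^T|\theta_N\xN-\theta z|^2dt\longrightarrow0\quad\text{in probability}.$$
Hence $\int_0^T(1+\theta_N^2)|\xN|^2dt$ is bounded in probability. By \eqref{Vdrift} and stopping, so is $\sup_t\mathcal V$. Therefore the quadratic variation $h^2\sum_l\int_0^T\sigma_l^2dt$ of $h\sum_l\int\sigma_l\,dW_l$ tends to zero in probability.

The difference $y_i-\hat y_i$ thus solves a linear equation with the bounded coefficients $\alpha_N,\beta_N,\gamma_N$. Its initial value and the $L^2(0,T)$ norms of its forcing terms tend to zero in probability. Stop when these norms reach a small level, and apply the Burkholder--Davis--Gundy and Gronwall inequalities. We obtain $\sup_t|y_i-\hat y_i|\to0$ in probability. The assertions now follow from Lemma \ref{lem}(i), from $\Pi_N,S_N\to0$, and from $\EE p^i_j(0)=Z_N(T)\bar\xi$.
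\end{proof}

\begin{remark}
The number $\EE p^i_j(0)$ is the derivative of $\mathcal J_i$ with respect to a deterministic shift of $\xi_j$, with all control processes held fixed. Agent $j$ has weight $1/N$ in the average state, yet this derivative does not tend to zero. In this sense the agents are not negligible.
\end{remark}

\subsection{A lower bound for decentralized strategies}

The limit $\hat u_i$ uses only local information. One might hope that a truncation of it, or some other decentralized strategy, solves Problem \ref{p2}. The next theorem excludes this.

\begin{theorem}\label{thm:lower}
Let $(\pi,T)\in\mathcal O$, and let $\rho$ be as in Theorem \ref{thm:ric}. There is $\nu>0$, depending only on $(\pi,T)$, such that the following hold for all large $N$ whenever $\bar\xi\ne0$ and $\dd^2\le\nu\bar\xi^2$.

(i) Every profile $u\in(\mathcal U^c)^N$ with $\varepsilon_N(u)\le\nu\bar\xi^2$ satisfies $\EE|\xN(t_*)|^2\ge\nu\bar\xi^2\exp(\nu N^\rho)$.

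(ii) Every decentralized profile satisfies $\varepsilon_N(u)>\nu\bar\xi^2$.
\end{theorem}

\begin{proof}
In this proof all Riccati quantities are those of $X_N$, and we omit the subscript. By \eqref{est}, the constant in \eqref{apriori} is independent of $N$. Put $I(t)=\EE|\xN(t)|^2$. Since $\tD\ne0$, It\^o's formula and Young's inequality give
\begin{equation}\label{Iineq}
\frac{dI}{dt}\ge\frac{\tD^2}2\EE|\uN|^2-LI-L\EE(f^2+\tg^2).
\end{equation}

{\it Step 1: proof of (i).} Along the reflected solution, $r$ vanishes only at $s_*$, where $c\ne0$. Thus $c^2+r^2\ge L^{-1}$ on $[0,T]$ for large $N$. On $[0,t_*]$ we have $r\le L\zeta$, where $\zeta(t)=t_*-t+N^{-\rho}$. From $c\xN=r\bar\Delta-r\uN$ we get
$$I\le L\zeta^2\big(\EE|\uN|^2+I\big)+L\EE|r\bar\Delta|^2 .$$
Insert this in \eqref{Iineq}. For some $\nu_0>0$,
$$\frac{dI}{dt}\ge\Big(\frac{\nu_0}{\zeta^2}-L\Big)I-\frac L{\zeta^2}\EE\big(|r\bar\Delta|^2+f^2+\tg^2\big)\qquad\text{on }[0,t_*].$$
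Multiply by $\exp(Lt-\nu_0/\zeta(t))$ and integrate. The function $\zeta^{-2}\exp(-\nu_0/\zeta)$ is bounded on $(0,\infty)$. Also $\zeta(0)\ge t_*$ and $I(0)\ge\bar\xi^2$. Hence \eqref{apriori} yields
$$\exp(-\nu_0N^\rho)\,I(t_*)\ge L^{-1}\bar\xi^2-L\big(\varepsilon_N(u)+\dd^2\big).$$
This proves (i) for a sufficiently small $\nu$.

For (ii), put $\mathcal E=h\sum_i\|u_i\|^2$ and $\mathcal D=\varepsilon_N(u)+\dd^2+\EE\xi_1^2$. The state equation gives
\begin{equation}\label{std}
\sup_th\sum_j\EE|x_j(t)|^2+h\sum_j\|\sigma_j\|^2\le L(\mathcal E+\mathcal D).
\end{equation}
We shall show that every decentralized profile satisfies
\begin{equation}\label{poly}
\mathcal E\le LN^4\mathcal D .
\end{equation}
If also $\varepsilon_N(u)\le\nu\bar\xi^2$, then \eqref{std} and \eqref{poly} give $I(t_*)\le LN^4\EE\xi_1^2$. This contradicts (i) for large $N$, so (ii) follows.

Along the reflected solution, $|\theta|\to\infty$ as $t\downarrow t_*$, and $D\neq0$. So we can fix $t_*<t_1<t_2<T$ such that, for large $N$,
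\begin{equation}\label{nondeg}
|\theta-k|\ge1\quad\text{and}\quad|\bar\beta|\ge1\qquad\text{on }[t_1,t_2].
\end{equation}
On $[t_1,T]$, the functions $1/r$, $\theta$, $k$, $\theta'$ and $k'$ are bounded uniformly in $N$. In particular, $\EE\int_{t_1}^T|\bar\Delta|^2dt\le L\mathcal D$.

{\it Step 2: the average state controls $\mathcal E$.} We claim that
\begin{equation}\label{EI}
\mathcal E\le L\big(I(t)+\mathcal D\big),\qquad t\in[t_1,T].
\end{equation}
By \eqref{Iineq}, $\|\uN\|^2+\sup_tI(t)\le L(I(T)+\mathcal D)$. Use $u_j=\uN-ky_j+\Delta_j$ in the equation for $y_j$. Gronwall's inequality and \eqref{apriori} give the same bound for $\sup_th\sum_j\EE y_j^2$. Hence $\mathcal E\le L(I(T)+\mathcal D)$.

On $[t,T]$, use $\uN=-\theta\xN+\bar\Delta$ in the equation for $\xN$. With \eqref{std}, this gives
$$I(T)\le L\Big(I(t)+\mathcal D+h^2\sum_j\|\sigma_j\|^2\Big)\le L\big(I(t)+\mathcal D+h\mathcal E\big).$$
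For large $N$ the term $h\mathcal E$ can be absorbed, and \eqref{EI} follows.

{\it Step 3: the other agents cannot respond to $W_j$.} Let $u$ be decentralized. Let $\mathcal G_j$ be the $\sigma$-field generated by $W_0$ and all $(\xi_l,W_l)$ with $l\ne j$. Put
$$\Xi_j=\theta\xN-\frac{k\,y_j}{N-1},\qquad \Xi_j^\circ=\Xi_j-\EE[\Xi_j\mid\mathcal G_j].$$
Averaging $u_i=-ky_i-\theta\xN+\Delta_i+\bar\Delta$ over $i\ne j$ gives
$$\Xi_j=\bar\Delta-\frac{\Delta_j}{N-1}-\frac1{N-1}\sum_{i\ne j}u_i .$$
The last sum is $\mathcal G_j$-measurable. So \eqref{apriori} implies
\begin{equation}\label{Xi}
h\sum_j\EE\int_{t_1}^{t_2}|\Xi_j^\circ|^2dt\le L\mathcal D .
\end{equation}

On $[t_1,t_2]$, $\Xi_j$ is a square-integrable It\^o process whose $dW_j$ coefficient is $h(\theta-k)\sigma_j$. By \eqref{std}, its drift $b_j$ satisfies $h\sum_j\EE\int_{t_1}^{t_2}b_j^2dt\le L(\mathcal E+\mathcal D)$. By independence, conditioning on $\mathcal G_j$ removes the $dW_j$ integral and commutes with the other integrals. So $\Xi_j^\circ$ has the same $dW_j$ coefficient as $\Xi_j$, and \eqref{nondeg} gives
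$$\frac d{dt}\EE|\Xi_j^\circ|^2\ge2\EE[\Xi_j^\circ b_j]+h^2\EE\sigma_j^2 .$$
Multiply by $\psi(t)=(t-t_1)(t_2-t)$, integrate by parts, and average over $j$. By \eqref{Xi},
$$\int_{t_1}^{t_2}\psi\;h\sum_j\EE\sigma_j^2\,dt\le LN^2\big(\mathcal D+\sqrt{\mathcal D\mathcal E}\big).$$
Now $\sigma^{(N)}=\bar\beta\xN+D\bar\Delta+g$ and $|\sigma^{(N)}|^2\le h\sum_j\sigma_j^2$. By \eqref{nondeg}, the same bound therefore holds for $\int_{t_1}^{t_2}\psi I\,dt$. With \eqref{EI} we get $\mathcal E\le LN^2(\mathcal D+\sqrt{\mathcal D\mathcal E})$, which implies \eqref{poly}.
\end{proof}

\begin{remark}
The order in (ii) is exact, because the zero profile has a bounded Nash error. Part (i) applies to the exact equilibria, whose second moments are therefore unbounded. This is why Theorem \ref{thm:conv} is stated in probability.
\end{remark}

\subsection{Comparison with the fixed-point method}

Let $\check z$ be a continuous $\mathcal F^0$-adapted process with $\EE\sup_t\check z^2<\infty$. Replace $\xN$ by $\check z$ in \eqref{state} and \eqref{cost}, and consider the resulting control problem of agent $1$ over $\mathcal U_1^d$. We call $\check z$ a {\it mean field equilibrium} if the optimal state satisfies $\check z(t)=\EE[\check x_1(t)\mid\mathcal F_t^0]$ for all $t$. This is the fixed-point problem of \cite[Section 3.3]{SS}, with no Riccati form imposed on its solution.

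\begin{theorem}\label{thm:fp}
Let $(\pi,T)\in\mathcal O$, $\bar\xi\ne0$ and $\dd^2\le\nu\bar\xi^2$, with $\nu$ as in Theorem \ref{thm:lower}. Then there is no mean field equilibrium.
\end{theorem}

\begin{proof}
Suppose that $\check z$ is one. Let each agent use the corresponding optimal control $\check u_i\in\mathcal U_i^d$. The auxiliary states $\check x_i$ are conditionally independent and identically distributed given $W_0$, so $\sup_t\EE|\check x^{(N)}-\check z|^2=O(1/N)$. By Gronwall's inequality, the actual states satisfy
$$\sup_t\EE\big(|x_i-\check x_i|^2+|\xN-\check z|^2\big)=O(1/N).$$

The gradient of the auxiliary cost over $\mathcal U^c$ is given by an adjoint BSDE with $\mathcal F^i$-adapted data. Hence it belongs to $\mathcal U_i^d$, and it vanishes by optimality. Now perturb $\check u_i$ by $v\in\mathcal U^c$. By \eqref{var}, $\sup_t\EE|\delta\xN|^2\le L\|v\|^2/N$. By Gronwall's inequality, the same bound holds for $\delta x_i-\delta\check x_i$. Thus the first variations of the actual and auxiliary costs differ by $O(N^{-1/2})\|v\|$. By \eqref{gap}, $\varepsilon_N(\check u)=O(1/N)$, which contradicts Theorem \ref{thm:lower}(ii).
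\end{proof}

\begin{remark}
The two methods differ by the term $(E+\tF\bar\gamma)Z$ in \eqref{lim}. It is nonzero just after $s_*$, since $Z\neq0$ there and $|\bar\gamma|\to\infty$ as $s\downarrow s_*$. So the limit of the direct method does not solve the fixed-point Riccati equation even away from the singular point.
\end{remark}

\begin{remark}
On $\mathcal O$, Assumptions 2.1, 3.1 and 3.2 of \cite{SS} hold for all large $N$. Their Assumptions 3.3 and 3.4 hold for the same coefficients on horizons shorter than $s_*$, and cannot both hold on longer ones. So our theorems do not contradict theirs. They show that, for these coefficients, Problem \ref{p2} can become unsolvable as soon as the horizon exceeds $s_*$. The two solvability criteria in \cite[Propositions 3.1 and 3.2]{SS} require $\tD=0$ and $\tF=0$, respectively, whereas $\tD\tF\ne0$ on $\mathcal O$.
\end{remark}

\section{An application to two explicit games}

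First consider the game
\begin{equation}\label{ex1}
\begin{aligned}
dx_i&=(-x_i+u_i+6\xN)\,dt+(2x_i+u_i)\,dW_i+(u_i+\xN)\,dW_0,\\
\mathcal J_i&=\frac12\EE\Big[\int_0^Tu_i^2\,dt+2\big(x_i(T)-2\xN(T)\big)^2\Big].
\end{aligned}
\end{equation}

\begin{proposition}\label{prop}
The coefficients of \eqref{ex1} satisfy Assumption \ref{node} with
$$s_*=\tfrac9{10}\log\tfrac83-\tfrac12\log2\approx0.536,\qquad s^\sharp=\infty .$$
Thus this game belongs to $\mathcal O$ for every $T>s_*$, and $\mathcal O$ has nonempty interior in $\mathbb R^{15}$.
\end{proposition}

\begin{proof}
Here $b=1$ and $\hat b=2$. For $h=\Pi=S=0$,
$$r=1+P+Y,\qquad c=2(P+Y),\qquad e=Y-Z+2P,\qquad m=2Z,$$
and \eqref{lim} reads
$$P'=\frac{P(2-5P)}{1+2P},\qquad Y'=4(P+Y)-(Y+2P)\theta+(7-\theta)Z,\qquad Z'=(11-2\theta)Z,$$
with initial value $(2,-2,0)$. The function $P$ decreases from $2$ towards $2/5$. It equals $1$ at $s_*=\int_1^2\frac{1+2P}{P(5P-2)}dP$, which is the stated number. The mean field solution has
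$$Y\equiv-2,\qquad r=P-1,\qquad e=2r,\qquad\theta=\frac{2(P-2)}{P-1}\le0 .$$
This gives (i). At $X_*$ we have $c=-2$, $\Phi_P=-1$ and $\Phi_Y=-4$. Hence
$$H_0=\begin{pmatrix}-5&2\\-6&2\end{pmatrix},\qquad(\lambda_1,\lambda_2,\lambda_3)=(-2,-1,4),$$
and $(1,2)^\top$ is an eigenvector for $\lambda_2$. This gives (ii). Equation \eqref{Z1} becomes
$$Z_1'=11Z_1-14+2|\theta|(Z_1-1),\qquad Z_1(0)=4 .$$
So $Z_1\ge4$ and $Z_1'\ge|\theta|Z_1$. Since $\int_0^{s_*}|\theta|\,ds=\infty$, we get (iii).

It remains to continue the reflected solution. The vector $\mathbf v_3$ is a positive multiple of $(4,-12,30)^\top$. So the right derivative of $(P,Y,Z)$ at $s_*$ is $(-1,5,15)$. Put $n=P-1+Z$. Since $\theta=2-2/r$,
$$Y'=2r-2P+5Z+\frac{2n}r,\qquad (n-r)'=2(Z-r)+2P+\frac{4Z-2n}r .$$
For $s>s_*$ we have $2/5<P<1$, so $Z>n$ and $P'\ge-1$. Just after $s_*$ we have $n>r>0$, because their right derivatives are $14$ and $4$. The second identity shows that $n-r$ remains positive and increases. The first then gives $r'\ge-3+2(n-r)/r$. Thus, for each small $\delta>0$, $r$ is bounded away from zero on $[s_*+\delta,s^\sharp)$. There $\theta$ is bounded and the system has linear growth. Hence $s^\sharp=\infty$.
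\end{proof}

In the second game the reflection can be seen in closed form:
$$dx_i=(u_i+\xN)\,dW_0+dW_i,\qquad \mathcal J_i=\frac12\EE\int_0^T\big((x_i-2\xN)^2+u_i^2\big)dt .$$
This game has $D=0$, so it lies outside $\mathcal O$, and Theorems \ref{thm:conv}--\ref{thm:fp} are not asserted for it. System \eqref{ric} gives $P=(1-2h)s$, $\Pi=-2hs$, $S=0$, $Z=Y+s$, $r=1+Y$, and
$$r'=\frac{\bar Z}r-(1-2h),\qquad \bar Z'=\frac{\bar Z}r+h,\qquad r(0)=1,\quad\bar Z(0)=0 .$$
Thus $\bar Z\ge hs$, and $r$ cannot reach zero. Since $\bar Z=r-1+(1-h)s$, integration of $(r^2)'$ gives
$$r_N(s)^2=(1-s)^2+\frac1N\Big(4\int_0^sr_N-s^2\Big).$$
So \eqref{ric} is solvable for every $N\ge2$ and every $T$, and by Lemma \ref{lem} the Nash equilibrium is unique. Moreover, $r_N\to|1-s|$ uniformly on $[0,T]$. In the notation of \cite{SS}, the direct method gives
$$K_N\to-2\min(s,1),\qquad M_N\to2\max(s-1,0).$$
In the fixed-point Riccati equation the singular term vanishes identically, and the equation reduces to $Y'=-1$. It gives $K=-2s$. Both methods therefore produce a Riccati solution on every horizon, and the two differ for all $s>1$.

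\section{Conclusion}

We have shown that, on an open set of scalar LQ games with controlled common noise, the $N$-player Riccati solutions converge while their cross coefficient becomes of order one. For a nonzero initial mean and small inhomogeneous terms, these games have unique centralized equilibria for large $N$, but no mean field equilibrium and no decentralized strategies with vanishing Nash error. So the hypothesis on the limiting equation in \cite{SS} cannot be replaced by convergence of the direct method. Several questions remain open: (i) to describe the reflection for matrix-valued Riccati systems; (ii) to decide whether it also occurs for closed-loop equilibria; (iii) to find the least Nash error when deviations are also required to be decentralized.

\begin{thebibliography}{99}\small
\bibitem{BH} E. Bayraktar, H. Horikawa, Quantitative convergence rates for extended mean field games with volatility control, arXiv:2601.07028, 2026.
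\bibitem{CDL} R. Carmona, F. Delarue, D. Lacker, Mean field games with common noise, {\it Ann. Probab.} 44 (2016), 3740--3803.
\bibitem{CP} M. Cerenzia, A. Z. Palmer, The lifted functional approach to mean field games with common noise, arXiv:2306.04560, 2023.
\bibitem{Ch} C. Chicone, {\it Ordinary Differential Equations with Applications}, 2nd ed., Springer, 2006.
\bibitem{CSW} W. Cong, J. Shi, B. Wang, Linear-quadratic mean field games with common noise: a direct approach, arXiv:2508.07271, 2025.
\bibitem{Fi} M. Fischer, On the connection between symmetric $N$-player games and mean field games, {\it Ann. Appl. Probab.} 27 (2017), 757--810.
\bibitem{FI} A. Fromm, P. Imkeller, Existence, uniqueness and regularity of decoupling fields to multidimensional fully coupled FBSDEs, arXiv:1310.0499, 2013.
\bibitem{HMC} M. Huang, R. P. Malham\'e, P. E. Caines, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle, {\it Commun. Inf. Syst.} 6 (2006), 221--252.
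\bibitem{HY} M. Huang, X. Yang, Linear quadratic mean field games: decentralized $O(1/N)$-Nash equilibria, arXiv:2107.09168, 2021.
\bibitem{HZ} M. Huang, M. Zhou, Linear quadratic mean field games: asymptotic solvability and relation to the fixed point approach, {\it IEEE Trans. Automat. Control} 65 (2020), 1397--1412.
\bibitem{JT} J. Jackson, L. Tangpi, Quantitative convergence for displacement monotone mean field games with controlled volatility, {\it Math. Oper. Res.} 49 (2024).
\bibitem{La15} D. Lacker, Mean field games via controlled martingale problems: existence of Markovian equilibria, {\it Stochastic Process. Appl.} 125 (2015), 2856--2894.
\bibitem{La16} D. Lacker, A general characterization of the mean field limit for stochastic differential games, {\it Probab. Theory Related Fields} 165 (2016), 581--648.
\bibitem{LL} J.-M. Lasry, P.-L. Lions, Mean field games, {\it Jpn. J. Math.} 2 (2007), 229--260.
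\bibitem{LWZ} Y. Liang, B.-C. Wang, H. Zhang, Open-loop and closed-loop strategies for linear quadratic mean field games: the direct approach, arXiv:2504.13496, 2025.
\bibitem{NST} M. Nutz, J. San Martin, X. Tan, Convergence to the mean field game limit: a case study, {\it Ann. Appl. Probab.} 30 (2020), 259--286.
\bibitem{SS} Y. Si, J. Shi, General linear-quadratic mean field stochastic differential game with common noise: a direct method, arXiv:2506.16779, 2025.
\bibitem{SW} P. Szmolyan, M. Wechselberger, Canards in $\mathbb R^3$, {\it J. Differential Equations} 177 (2001), 419--453.
\bibitem{Ta} F. Takens, Constrained equations; a study of implicit differential equations and their discontinuous solutions, in {\it Lecture Notes in Math.} 525, Springer, 1976, 143--234.
\end{thebibliography}

\end{document}
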